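\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Worst-Case and Smoothed Complexity of BiCGSTAB\\ for Positive Definite Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove iteration bounds for BiCGSTAB ({\it bi-conjugate gradient method stabilized}) in exact arithmetic. Let $A$ be symmetric positive definite with condition number $\kappa$, and let the shadow vector be the initial residual. Then BiCGSTAB reaches relative residual $\varepsilon$ within $O(\kappa\ln(1/\varepsilon))$ iterations, in every dimension. The exponent of $\kappa$ is sharp: for each $\alpha<1$, large $\kappa$ and small $\varepsilon$, some such system requires $\Omega(\kappa^{\alpha}\ln(1/\varepsilon))$ iterations. Thus the worst-case exponent is that of steepest descent, although the residual polynomial has the conjugate gradient polynomial as a factor. After a small Gaussian perturbation of the right-hand side and a small symmetric one of $A$, the conjugate gradient bound holds with high probability, up to logarithmic factors. We derive this from a comparison with full GMRES that also covers nonsymmetric matrices, provided they are diagonalizable, have positive definite symmetric part and are only mildly nonnormal, and the shadow vector is perturbed independently. The loss relative to GMRES is a factor that does not grow with the iteration number. It is quasi-polynomial in the parameters of the problem, which include the reciprocal eigenvalue gap and the norms of the spectral projectors.
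\end{abstract}

\section{Introduction}
BiCGSTAB, due to van der Vorst \cite{Vorst}, is one of the most widely used iterative methods for a linear system $Ax=b$. It stores a few vectors, multiplies by $A$ twice per iteration, and does not use $A^T$; see Saad \cite{Saad}, Gutknecht \cite{Gut}, and the recent account of Halikias, Hochstenbach and Townsend \cite{HHT}. It is therefore a standard benchmark. Kalantari, Lau and Zhang \cite{KLZ} measure their {\it Triangle Algorithm} against a variant of it, and observe that without preconditioning BiCGSTAB carries no guarantee of convergence. Their comparison is experimental, since only one of the two competitors has a complexity bound.

The residual of BiCGSTAB is $Q_k(A)P_k(A)b$, where $P_k$ is the polynomial of the bi-conjugate gradient method (BiCG) and $Q_k$ is a product of $k$ minimal residual steps. Little is known even about the first factor, see Barrett et al.\ \cite{Bar}. The bounds of Freund and Nachtigal \cite{FN} and of Bank and Chan \cite{BC} for relatives of BiCG involve quantities produced by the run. Joubert \cite{Jou} studied random shadow vectors as a way to avoid exact breakdown, and Sonneveld \cite{Son} gave a statistical model of their effect on convergence. Sleijpen and van der Vorst \cite{SV} studied how $Q_k$ affects rounding errors.

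When $A$ is symmetric positive definite (SPD) and the shadow vector is $b$, the factor $P_k$ is the conjugate gradient (CG) polynomial. CG needs $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations, an order that no matrix-vector algorithm can improve, see Derezi\'nski, Epperly and Meyer \cite{DEM}. One might expect the additional minimizing steps to do no harm. However, the $j$-th factor of $Q_k$ is fitted to $P_j$ and is later applied to $P_k$, where it may amplify a component by $\kappa-1$. We know of no earlier dimension-independent bound for BiCGSTAB that is valid for all SPD systems.

In this article we determine the worst-case exponent of $\kappa$ and show that it drops to $1/2$ under perturbation. All results are for exact arithmetic. For SPD systems with shadow vector $b$, Theorem \ref{upper} shows that one of the first $2\kappa(1+\lceil\log_3(1/\varepsilon)\rceil)$ iterates has relative residual at most $\varepsilon$. Theorem \ref{lower} shows that $\kappa$ cannot be replaced by $O(\kappa^\alpha)$ for any $\alpha<1$. Hence, in the worst case, BiCGSTAB has the same exponent as the first-order {\it Centering Triangle Algorithm} of Kalantari \cite{CTA}, whose SPD version consists of the minimal residual steps alone. Theorem \ref{smooth} is a smoothed bound in the sense of Spielman and Teng \cite{ST}. It applies to diagonalizable matrices with positive definite symmetric part that are mildly nonnormal (Definition \ref{mild}). If $b$ is slightly perturbed, and in the nonsymmetric case also the shadow vector, then with high probability every residual is within a fixed factor of the GMRES residual. The factor depends on the eigenvalue gaps and spectral projectors as well as on $n$, $\kappa$, the noise level and the failure probability.

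Several of our tools have precedents. Proposition \ref{range} is a discrete restricted range inequality in the spirit of Mhaskar and Saff \cite{MS}, and CG with exponentially decaying right-hand sides was analyzed by Beckermann and Kuijlaars \cite{BK}. That a Gaussian polynomial is rarely much smaller than its gradient is an idea of Kane \cite{Kane}. Induction along the spectrum goes back to the analysis of the Barzilai--Borwein method by Raydan \cite{Ray} and Dai and Liao \cite{DL}.

Section \ref{sec2} recalls the algorithm and its polynomials. Section \ref{sec3} treats the worst case, with the upper bound in Subsection \ref{sub31} and the lower bound in Subsections \ref{sub32} and \ref{sub33}. Section \ref{sec4} proves the smoothed bound. Some open questions are listed at the end.

\section{BiCGSTAB and Its Residual Polynomials}\label{sec2}
Throughout, $A$ is a real $n\times n$ matrix with $x^TAx>0$ for all real $x\ne0$, and norms are Euclidean. The vector $\tilde r$ in Algorithm \ref{alg} is the {\it shadow vector}. Its usual value is $b$.

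\begin{algorithm}[!htb]
\SetAlgoNoLine
\KwIn{$A$, and nonzero $b,\tilde r\in\mathbb{R}^n$.}
$x\gets0$, \quad $r_0\gets b$, \quad $u\gets b$\\
\For{$k=1,2,\dots$}{
$\alpha_k\gets\tilde r^Tr_{k-1}/\tilde r^TAu$, \quad $s_k\gets r_{k-1}-\alpha_kAu$\\
\lIf{$s_k=0$}{return $x+\alpha_ku$}
$\omega_k\gets s_k^TAs_k/\|As_k\|^2$, \quad $x\gets x+\alpha_ku+\omega_ks_k$, \quad $r_k\gets s_k-\omega_kAs_k$\\
$u\gets r_k+\dfrac{\alpha_k\,\tilde r^Tr_k}{\omega_k\,\tilde r^Tr_{k-1}}\,(u-\omega_kAu)$}
\caption{BiCGSTAB}\label{alg}
\end{algorithm}

Note that $\omega_k>0$ and $r_k\perp As_k$. Hence
\begin{equation}\label{rs}
\|r_k\|^2=r_k^Ts_k,\qquad \|r_k\|\le\|s_k\|.
\end{equation}
Let $d$ be the dimension of the span of $b,Ab,A^2b,\dots$. For a function $f(z)$ put
\[
\cL(f)=\tilde r^Tf(A)b,\qquad D_j(f)=\det\big(\cL(z^{i+l}f)\big)_{0\le i,l<j},\qquad D_0(f)=1 .
\]
The next two propositions are standard. For the first see \cite{Vorst,Gut}, and for the second \cite{Saad} and \cite[Chapter 3]{Sz}.

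\begin{prop}\label{poly}
Suppose $D_j(1)D_j(z)\ne0$ for $j\le d$. Then Algorithm \ref{alg} does not break down, and it returns the solution at step $d$. For $1\le k<d$,
\[
s_k=Q_{k-1}(A)P_k(A)b,\qquad r_k=Q_k(A)P_k(A)b,\qquad Q_k(z)=\prod_{j=1}^k(1-\omega_jz),
\]
where $P_k$ is the unique polynomial of degree $k$ with $P_k(0)=1$ and $\cL(qP_k)=0$ whenever $\deg q<k$. \qed
\end{prop}

We set $r_k=0$ for $k\ge d$, and write $\theta_j=1/\omega_j$ for the zeros of $Q_k$.

\begin{prop}\label{cg}
Let $A$ be symmetric with spectrum in $[1,\kappa]$, and let $\tilde r=b$. Then Proposition \ref{poly} applies, and for $1\le k<d$:

(1) The vector $y=P_k(A)b$ satisfies $y^TA^{-1}y\le b^TA^{-1}b\le\|b\|^2$.

(2) The zeros of $P_k$ and of $Q_k$ lie in $[1,\kappa]$.

(3) The zeros of $P_k$ are simple, and an eigenvalue of $A$ lies strictly between any two of them.

(4) For $i\le k$, the $i$-th smallest zero of $P_k$ is at most the largest zero of $P_i$. \qed
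\end{prop}

\section{Worst-Case Complexity for SPD Systems}\label{sec3}
In this section $A$ is SPD and $\tilde r=b$. Scaling $A$ does not change the residuals, so we assume that the spectrum lies in $[1,\kappa]$.

\subsection{A Bound Independent of the Dimension}\label{sub31}
We cannot predict the numbers $\theta_j$. The following fact holds for every sequence of them.

\begin{prop}\label{barrier}
Let $T\ge1$ be an integer and $k_*=\lceil2T\kappa\rceil-T$. Given any $\theta_1,\dots,\theta_{k_*}\in[1,\kappa]$, let $Q_k(z)=\prod_{j\le k}(1-z/\theta_j)$. There exists $1\le k\le k_*$ such that
\[
\lambda\,Q_k(\lambda)Q_{k-1}(\lambda)\le\binom{2T-1}{T}^{-2}\qquad\text{for all }\lambda\ge1 .
\]
\end{prop}
\begin{proof}
Put $t_j=2T\theta_j$. Let $k$ be the least index for which there is an integer $x>T$ such that at least $x-T$ of $t_1,\dots,t_k$ are at most $x$. The choice $x=\lceil2T\kappa\rceil$ shows $k\le k_*$. Fix an $x$ that works for $k$. By minimality of $k$, we have $t_k\le x$, exactly $x-T-1$ of $t_1,\dots,t_{k-1}$ are at most $x$, and the $i$-th smallest of these exceeds $T+i$.

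Now $Q_k(\lambda)Q_{k-1}(\lambda)=(1-\lambda/\theta_k)Q_{k-1}(\lambda)^2$, which is nonpositive for $\lambda\ge\theta_k$. So let $1\le\lambda<\theta_k$, and put $u=2T\lambda$ and $\xi=u/x\in(0,1)$. Let $M-T$ be the number of $j<k$ with $t_j<u$, so that $T\le M\le x-1$. We bound the factors $|1-u/t_j|$ of $|Q_{k-1}(\lambda)|$. The $i$-th smallest $t_j$ below $u$ contributes at most $(u-T-i)/(T+i)$. Each of the $x-1-M$ values in $[u,x]$ contributes at most $1-\xi$. Each value above $x$ contributes at most $1$. Since $0<u-j\le\xi(x-j)$ for $1\le j\le M$,
\[
|Q_{k-1}(\lambda)|\prod_{j=1}^T\frac{u-j}{j}\le(1-\xi)^{x-1-M}\prod_{j=1}^M\frac{u-j}{j}\le\binom{x-1}{M}\xi^M(1-\xi)^{x-1-M}\le1 .
\]
Finally $u-j\ge\lambda(2T-j)$, so the product on the left is at least $\lambda^T\binom{2T-1}{T}$.
\end{proof}

\begin{theorem}\label{upper}{\rm (Upper Bound)}
Let $A$ be SPD with condition number at most $\kappa$, and let $\tilde r=b$. For every integer $T\ge1$,
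\[
\min_{k\le2T\kappa}\|r_k\|\le\binom{2T-1}{T}^{-1}\|b\|\le3^{1-T}\|b\| .
\]
In particular, given $\varepsilon\in(0,1)$, some $k\le2\kappa(1+\lceil\log_3(1/\varepsilon)\rceil)$ has $\|r_k\|\le\varepsilon\|b\|$.
\end{theorem}
\begin{proof}
We have $k_*\le2T\kappa$. If $d\le k_*$ there is nothing to prove. Otherwise take $k$ from Proposition \ref{barrier}, and let $y=P_k(A)b$. By (\ref{rs}) and Proposition \ref{cg}(1),
\[
\|r_k\|^2=y^TQ_k(A)Q_{k-1}(A)y\le\binom{2T-1}{T}^{-2}y^TA^{-1}y\le\binom{2T-1}{T}^{-2}\|b\|^2 .
\]
The binomial coefficient equals $1$ at $T=1$, and passing from $T$ to $T+1$ multiplies it by $2(2T+1)/(T+1)\ge3$.
\end{proof}

\subsection{A System on Which the Residual Grows}\label{sub32}
The proof above makes no use of the convergence of CG. Nevertheless its exponent is sharp.

\begin{theorem}\label{lower}{\rm (Lower Bound)}
For every $\alpha\in[1/2,1)$ there are $c,\kappa_0,\varepsilon_0>0$ with the following property. Given $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, there exist a diagonal $A$ with spectrum in $[1,\kappa]$ and a vector $b\neq 0$ such that BiCGSTAB with $\tilde r=b$ satisfies
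\[
\|s_k\|\ge\|r_k\|\ge e^{ck}\varepsilon\|b\|\qquad\text{for all }\ 1\le k\le c\,\kappa^\alpha\ln(1/\varepsilon).
\]
\end{theorem}

The system has a cluster of small eigenvalues, which keeps CG slow, and a ladder of large eigenvalues along which $b$ decays geometrically. The zeros of both $P_k$ and $Q_k$ climb the ladder by about one rung per iteration. Just above the rung they have reached, $Q_k$ is exponentially large.

Put $p=1/\alpha\in(1,2]$. For $\delta\in(0,1/4]$ define
\[
\gamma=\delta^2/10,\qquad\tau=\gamma^4/30,\qquad K=4(\delta\tau^2)^{-1/\delta}.
\]
Since $\tau^\delta\to1$ as $\delta\to0$, we may fix $\delta$, depending only on $p$, so that
\begin{equation}\label{delta}
\tau^{16\delta}\ge p^{-1/4}.
\end{equation}
Let $L\ge1/\gamma$ and $N\ge4L$ be integers, and let $\lambda(x)=K(x/L)^p$ for $x\ge0$. The diagonal matrix $A$ has two groups of entries.
\begin{itemize}
\item {\bf Low eigenvalues:} the $N$ zeros of the Chebyshev polynomial of degree $N$ for $[1,2]$. The corresponding entries of $b$ equal $N^{-1/2}$.
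\item {\bf High eigenvalues:} $\lambda(j)$ for the integers $L<j\le N$. The corresponding entry of $b$ is $\tau^j$.
\end{itemize}
Thus $\|b\|\le2$ and $d=2N-L$. For the rest of this section $k\ge1$ and
\[
m=k+L\le N/2 .
\]
In particular $\gamma m\ge1$.

\begin{definition}
The {\it position} of the number $\lambda(x)$ is $x$. A list of at most $m$ nonnegative numbers, possibly empty, is a {\it staircase under $x$} if it can be ordered so that their positions are at most $x,x-1,x-2,\dots$, respectively.
\end{definition}

\begin{prop}\label{range}
Let $x\ge m$, and let $0\le a\le m$ be an integer. Let $F\ne0$ be a real polynomial of degree at most $2m$ whose zeros are nonnegative and consist of two staircases under $x$ and at most $a$ other zeros. Put $f_j=|F(\lambda(j))|\tau^j$.

(1) If $a=0$, then $f_{j+1}\le\gamma^2f_j$ for all $j\ge x+\gamma m$.

(2) If $X=x+a+4\gamma m\le N$, then $v=F(A)b$ satisfies $v^TAv\le\lambda(X)\|v\|^2$.
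\end{prop}
\begin{proof}
(1): For $z\ge0$ we have $\lambda(j)-\lambda(z)=(j-z)\int_0^1\lambda'(tj+(1-t)z)\,dt$. Since $p\le2$, replacing $j$ by $j+1$ multiplies the integral by at most $1+1/j$. Therefore, for any $a$,
\[
f_j=W(j)|q(j)|,\qquad W(j)=\tau^jH(j)\prod_z|j-z| .
\]
Here the product runs over the positions in the two staircases, $q$ is a polynomial of degree at most $a$, and $0<H(j+1)\le e^2H(j)$ for $j\ge m$. For $j\ge x+\gamma m$, the product over one staircase grows from $j$ to $j+1$ by a factor of at most
\[
\prod_{i=0}^{m-1}\frac{j-x+i+1}{j-x+i}=1+\frac m{j-x}\le\frac2\gamma .
\]
Hence $W(j+1)\le4e^2\tau\gamma^{-2}W(j)\le\gamma^2W(j)$ for these $j$. This proves (1).

(2): Let $j_0=\lceil x+\gamma m\rceil$, $j_1=j_0+a$ and $M=\max_{j_0\le j\le j_1}f_j$. Then $j_0>L$ and $j_1+2\gamma m\le X$. Interpolate $q$ at $j_0,\dots,j_1$. At the point $j_1+i$, $i\ge1$, the Lagrange polynomial of the node $j_1-t$ has modulus
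\[
\frac{(a+i)!}{(i-1)!\,(i+t)\,t!\,(a-t)!}\le\binom{a+i}{i}\binom at .
\]
Also $W(j_1+i)\le\gamma^{2(i+t)}W(j_1-t)$. Sum over $t$ and use $\binom{a+i}{i}\gamma^i\le(1+\gamma)^{a+i}$ to get
\[
f_{j_1+i}\le M\gamma^{2i}\binom{a+i}{i}(1+\gamma^2)^a\le M(2\gamma)^ie^{2\gamma m}.
\]
If $j_1+i>X$, then $i\ge\gamma m$, and the right side is at most $M(2e^2\gamma)^i\le M4^{-i}$.

Expand $v^T(A-\lambda(X)I)v$ in coordinates. Positive terms come only from indices $j_1+i>X$. For these, $\lambda(j_1+i)-\lambda(X)\le i(i+1)\lambda'(j_1)$, so their sum is at most
\[
M^2\lambda'(j_1)\sum_{i\ge1}i(i+1)16^{-i}\le M^2\lambda'(j_1).
\]
The index attaining $M$ contributes at most $-M^2(\lambda(X)-\lambda(j_1))\le-M^2\lambda'(j_1)$. The total is nonpositive.
\end{proof}

\begin{prop}\label{fronts}
Let $\zeta_k$ be the largest zero of $P_k$. For all $1\le k\le N/2-L$,
\[
\zeta_k\le\lambda\big((1+\delta)(k+L)\big),\qquad\theta_k\le\lambda\big((1+2\delta)(k+L)\big).
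\]
\end{prop}
\begin{proof}
We use induction on $k$. Let $a=\lfloor\delta m/2\rfloor\ge1$. Then $\delta a\ge5\gamma m-\delta\ge4\gamma m$.

First take $F(z)=P_k(z)/(z-\zeta_k)$. Since $\cL(FP_k)=0$, the Rayleigh quotient of $F(A)b$ equals $\zeta_k$. By Proposition \ref{cg}(4) and induction, the $i$-th smallest zero of $F$ has position at most $(1+\delta)(i+L)$. The zeros with $i\le k-a$ thus form a staircase under $x=(1+\delta)(m-a)\ge m$, and fewer than $a$ zeros remain. As $x+a+4\gamma m\le(1+\delta)m\le N$, Proposition \ref{range}(2) gives the first inequality.

Next take $F(z)=zQ_{k-1}(z)P_k(z)$, so that $F(A)b=As_k$. By the Cauchy--Schwarz inequality,
\[
\theta_k=\frac{s_k^TA^2s_k}{s_k^TAs_k}\le\frac{s_k^TA^3s_k}{s_k^TA^2s_k},
\]
and the right side is the Rayleigh quotient of $F(A)b$. Let $x=(1+2\delta)(m-a)\ge(1+\delta)m$. The zeros of $P_k$ form one staircase under $x$, and the $\theta_i$ with $i\le k-a$ form another. At most $a$ zeros remain, counting the origin. As $x+a+4\gamma m\le(1+2\delta)m\le N$, the second inequality follows in the same way.
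\end{proof}

\subsection{Proof of the Lower Bound}\label{sub33}
We estimate a single coordinate of $r_k$. Let $y=\lceil(1+3\delta)m\rceil$ and $\Lambda=\lambda(y)$. Then $y\le(1+4\delta)m\le2m\le N$, and
\begin{equation}\label{coord}
\|r_k\|\ge|Q_k(\Lambda)|\,|P_k(\Lambda)|\,\tau^y .
\end{equation}

\begin{prop}\label{factors}
With this notation:

(1) $|Q_k(\Lambda)|\ge p^k\binom mL^{-1}$.

(2) $|P_k(\Lambda)|\ge\delta^k$, and the number $\ell$ of zeros of $P_k$ in $[1,2]$ is at most $2\delta m$.

(3) If $k>L$, then $|P_k(\Lambda)|\tau^y\ge\tau^{8\delta m}$.
\end{prop}
\begin{proof}
(1): We have $y/(1+2\delta)\ge m+1$. Proposition \ref{fronts} and the inequality $u^p-1\ge p(u-1)$ give
\[
|Q_k(\Lambda)|\ge\prod_{i=L+1}^m\Big(\Big(\frac{m+1}i\Big)^p-1\Big)\ge p^k\prod_{i=L+1}^m\frac{m+1-i}{i}=p^k\binom mL^{-1}.
\]

(2): By Proposition \ref{fronts}, every zero $\zeta$ of $P_k$ has $\Lambda/\zeta-1\ge\delta$. If $\zeta\le2$, then even $\Lambda/\zeta-1\ge\Lambda/4$. On the other hand, Proposition \ref{cg}(1) gives $|P_k(\Lambda)|\tau^y\le2\sqrt\Lambda\le\Lambda/4$, because $\Lambda\ge K\ge64$. Thus $(\Lambda/4)^{\ell-1}(\delta\tau^2)^m\le1$. By the choice of $K$, $\ell\le\delta m+1\le2\delta m$.

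(3): Let $E^2$ be the mean of $P_k^2$ over the low eigenvalues. By Proposition \ref{cg}(3), at most one zero of $P_k$ lies in $(2,K]$. For $z\in[1,2]$, the factor $|1-z/\zeta|$ is at least $|z-\zeta|/4$ if $\zeta\le4$, at least $1/2$ if $\zeta>4$, and at least $1-2/K\ge e^{-\delta}$ if $\zeta>K$. By the discrete orthogonality of Chebyshev polynomials, a monic polynomial of degree $i<N$ has mean square at least $16^{-i}$ over the low eigenvalues. Hence
\[
E\ge\tfrac12\,16^{-\ell-1}e^{-\delta m}\ge e^{-11\delta m}\ge\tau^{\delta m}.
\]

Since $k>L$, we have $\ell\le2\delta m<k$, so $\zeta_k>2$. The $k-\ell$ zeros above $2$ are separated by high eigenvalues. Therefore every high eigenvalue $\lambda(j)>\zeta_k$ has $j\ge m-\ell$. The polynomial $G(z)=P_k(z)^2/(z-\zeta_k)$ satisfies $\cL(G)=0$ and is nonpositive for $z\le\zeta_k$. It follows that
\[
\frac{E^2}{\zeta_k}\le\sum_{L<j\le N,\ \lambda(j)>\zeta_k}G(\lambda(j))\,\tau^{2j}.
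\]
As $G$ increases on $(\zeta_k,\infty)$, the terms with $j\le y$ sum to at most $2G(\Lambda)\tau^{2(m-\ell)}$. By Proposition \ref{range}(1), applied to $P_k$ with $x=(1+\delta)m$, the terms with $j>y$ sum to at most $G(\Lambda)\tau^{2y}$. Using $\Lambda-\zeta_k\ge\delta\zeta_k$, we obtain $E^2\le(3/\delta)P_k(\Lambda)^2\tau^{2(m-\ell)}$. Finally $y-m+\ell\le6\delta m$ and $\sqrt{\delta/3}\ge\tau^{\delta m}$, which proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We combine (\ref{coord}) with Proposition \ref{factors}. If $k\le L$, then $\|r_k\|\ge p^k(\delta\tau^4/4)^L$. If $k>L$, then $m<2k$, and (\ref{delta}) gives $\|r_k\|\ge p^{3k/4}\binom mL^{-1}$. Since $\binom mLt^k(1-t)^L\le1$ for $t=p^{-1/4}$, this is at least $p^{k/2}(1-p^{-1/4})^L$. So there is $C>0$, depending only on $p$, with
\[
\|r_k\|\ge p^{k/2}e^{-CL}\|b\|\qquad(1\le k\le N/2-L).
\]
Take $L=\lfloor C^{-1}\ln(1/\varepsilon)\rfloor$ and $N=\lfloor L(\kappa/K)^\alpha\rfloor$. For small $\varepsilon$ and large $\kappa$ we have $L\ge1/\gamma$ and $N\ge4L$. The largest eigenvalue is $\lambda(N)\le\kappa$, and $N/2-L\ge N/4$ is at least a constant times $\kappa^\alpha\ln(1/\varepsilon)$.
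\end{proof}

\begin{remark}
By Theorems \ref{upper} and \ref{lower}, the worst-case number of iterations on SPD systems is $\kappa^{1-o(1)}\ln(1/\varepsilon)$ as $\kappa\to\infty$ and $\varepsilon\to0$. Taking $\varepsilon=\varepsilon_0$ in Theorem \ref{lower} also shows that the relative residual can reach $\exp(\Omega(\kappa^\alpha))$ on the way.
\end{remark}

\section{Smoothed Complexity}\label{sec4}
We now allow $A$ to be nonsymmetric. Assume it is diagonalizable, with
\begin{equation}\label{pd}
x^TAx\ge\|x\|^2\quad(x\in\mathbb{R}^n),\qquad\|A\|\le\kappa .
\end{equation}
Let $\lambda_1,\dots,\lambda_d$ be its distinct eigenvalues and $\Pi_1,\dots,\Pi_d$ its spectral projectors. For the random $b$ below, this $d$ almost surely agrees with that of Section \ref{sec2}. Put
\[
\nu_i={\rm Re}(1/\lambda_i),\qquad\chi=\max_i\|\Pi_i\|,\qquad\Delta=\min\Big\{1,\min_{i\ne l}|\lambda_i-\lambda_l|\Big\}.
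\]
By (\ref{pd}), $\|A^{-1}\|\le1$, $\nu_i\in[\kappa^{-2},1]$ and $\omega_k\in(0,1]$.

\begin{definition}\label{mild}
$A$ is {\it mildly nonnormal} if, for every $t>0$, each real vector $y$ in the sum of the eigenspaces with $\nu_i\le t$ satisfies $y^TA^{-1}y\le\frac32t\|y\|^2$.
\end{definition}

Normal matrices satisfy this with $1$ in place of $3/2$. The condition also holds if $\|I-cA\|\le1/5$ for some $c>0$, whatever the eigenvectors. Indeed, for a complex unit vector $y$ and $x=(cA)^{-1}y$, the inequality $\|x-y\|\le\|x\|/5$ implies ${\rm Re}\,y^*x\in[5/6,5/4]$.

Denote the norm of the $k$-th residual of full GMRES by
\[
\rho_k=\min\{\|q(A)b\|:\deg q\le k,\ q(0)=1\}.
\]

\begin{theorem}\label{smooth}{\rm (Smoothed Bound)}
Let $A$ be diagonalizable and mildly nonnormal, and satisfy (\ref{pd}). Let $\sigma,\eta\in(0,1)$, let $b_0,\tilde r_0\in\mathbb{R}^n$ have norm at most $1$, and let $g,g'\in\mathbb{R}^n$ be independent standard Gaussian vectors. Put $b=b_0+\sigma g$, and suppose that either

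(i) $\tilde r=\tilde r_0+\sigma g'$, or

(ii) $A$ is symmetric and $\tilde r=b$.

\noindent Then with probability at least $1-\eta$, BiCGSTAB does not break down and, for all $k\ge1$,
\[
\|r_k\|\le\Gamma^{C\ln(2\kappa)}\rho_k,\qquad\Gamma=\frac{2n\kappa\chi}{\Delta\sigma\eta},
\]
where $C$ is an absolute constant.
\end{theorem}

In Subsection \ref{sub32} the damage comes from components that are invisible while $Q_k$ grows on them, and emerge later. We show that after perturbation a component can emerge only by a polynomial factor. Below, $X\lesssim Y$ means $|X|\le\Gamma^{C}|Y|$ for some absolute constant $C$.

\subsection{Properties of the BiCG Polynomials}
Let $w_i=\tilde r^T\Pi_ib$, so that $\cL(f)=\sum_iw_if(\lambda_i)$. By the Cauchy--Binet formula,
\[
D_j(f)=\sum_{|S|=j}\ \prod_{i\in S}w_if(\lambda_i)\prod_{i,l\in S,\ i<l}(\lambda_i-\lambda_l)^2 .
\]
Let $\mathcal D$ consist of $D_j(1)$, $D_j(z)$, $D_j(1/z)$ for $j\le d$, and $D_j(\lambda_i-z)$ for $j<d$, $i\le d$. These are $O(n^2)$ nonzero polynomials in $w$. Write $\partial_i=\partial/\partial w_i$.

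\begin{prop}\label{event}
With probability at least $1-\eta$, for all $i\le d$ and $D\in\mathcal D$,
\[
1\lesssim\|\Pi_ib\|\lesssim1,\qquad1\lesssim w_i\lesssim1,\qquad D\ne0,\qquad\partial_iD\lesssim D .
\]
\end{prop}
\begin{proof}
We exclude $O(n^3)$ events. Each has probability at most any desired power of $1/\Gamma$ once the constants in $\lesssim$ are large.

Markov's inequality gives $\|b\|,\|\tilde r\|\lesssim1$, hence the upper bounds on $\|\Pi_ib\|$ and $w_i$. For fixed $c\in\mathbb C$ and $0\ne y\in\mathbb C^n$, the probability that $|c+y^Tg|\le t\|y\|$ is at most $2t$. Some row of $\Pi_i$ has norm at least $n^{-1/2}$, so $1\lesssim\|\Pi_ib\|$. In case (ii), $w_i=\|\Pi_ib\|^2$. In case (i), condition on $b$ and apply the same estimate to $g'$ with $y=\Pi_ib$. In both cases $1\lesssim w_i$.

Regard $D$ as a polynomial in $\tilde r$, with $b$ fixed in case (i) and $b=\tilde r$ in case (ii). Its degree is at most $2n$. It is nonzero, because $\tilde r\mapsto w$ maps $\mathbb C^n$ onto $\mathbb C^d$ in case (i), and $\mathbb R^n$ onto the nonnegative orthant in case (ii). Condition on all coordinates of $\tilde r$ but one. Almost surely $D$ is a nonzero polynomial in the remaining coordinate. That coordinate is within distance $t$ of a root with probability at most $2nt/\sigma$. Otherwise the logarithmic derivative in that coordinate has modulus at most $2n/t$. Thus $\|\nabla_{\tilde r}D\|\lesssim D$.

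Replacing $\tilde r$ by $\tilde r+t\Pi_i^T\tilde r$ multiplies $w_i$ by $1+t$ in case (i), or by $(1+t)^2$ in case (ii), and fixes the other weights. Differentiating at $t=0$ gives $w_i\partial_iD\lesssim D$, and so $\partial_iD\lesssim D$.
\end{proof}

From now on we work on this event. Proposition \ref{poly} applies, and $\partial_iR\lesssim R$ for every quotient $R$ of two members of $\mathcal D$. For $j<d$ let $\pi_j$ be the monic multiple of $P_j$, with $\pi_0=1$. The classical determinant formulas read
\[
h_j:=\cL(\pi_j^2)=\frac{D_{j+1}(1)}{D_j(1)},\qquad\pi_j(\lambda_i)=\frac{D_j(\lambda_i-z)}{D_j(1)} .
\]
Put $\phi_j=\pi_j/\sqrt{h_j}$, with either square root, and define $c_k$ by $P_k=c_k\phi_k$.

\begin{prop}\label{mono}
For $1\le j\le k<d$ and all $i$:

(1) $\phi_k(\lambda_i)\lesssim1$.

(2) $\phi_k(\lambda_i)\lesssim\phi_j(\lambda_i)$.

(3) $c_k\lesssim\rho_k$.
\end{prop}
\begin{proof}
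(1): The polynomial $\partial_i\pi_k$ has degree below $k$, so $\cL(\pi_k\partial_i\pi_k)=0$. Hence $\pi_k(\lambda_i)^2=\partial_ih_k\lesssim h_k$.

(2): Let a dot denote the derivative $\sum_l\lambda_lw_l\partial_l$, which generates the Toda flow. Differentiating $\cL(q\pi_j)=0$ gives $\cL(q\dot\pi_j)=-\cL(zq\pi_j)$ for $\deg q<j$. Therefore $\dot\pi_j=-(h_j/h_{j-1})\pi_{j-1}$. Since $\dot\pi_j(\lambda_l)\lesssim\pi_j(\lambda_l)$,
\begin{equation}\label{toda}
\pi_{j-1}(\lambda_l)/h_{j-1}\lesssim\pi_j(\lambda_l)/h_j\qquad\text{for all }l .
\end{equation}
Let $K_{il}=\sum_{t<j}\phi_t(\lambda_i)\phi_t(\lambda_l)$. For $l\ne i$, the Christoffel--Darboux formula, (\ref{toda}) and part (1) give
\[
K_{il}=\frac{\pi_j(\lambda_i)\pi_{j-1}(\lambda_l)-\pi_{j-1}(\lambda_i)\pi_j(\lambda_l)}{h_{j-1}(\lambda_i-\lambda_l)}\lesssim\phi_j(\lambda_i)\phi_j(\lambda_l)\lesssim\phi_j(\lambda_i).
\]
By orthogonality, $\sum_lw_lK_{il}=1$ and $\sum_lw_lK_{il}\phi_k(\lambda_l)=0$. Combining the two eliminates $K_{ii}$:
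\[
\phi_k(\lambda_i)=\sum_{l\ne i}w_lK_{il}\big(\phi_k(\lambda_i)-\phi_k(\lambda_l)\big)\lesssim\phi_j(\lambda_i).
\]

(3): Under the bilinear form $(f_1,f_2)\mapsto\cL(f_1f_2/z)$, the polynomial $P_k$ is orthogonal to $z,\dots,z^k$. So $R=\cL(P_k^2/z)$ is the Schur complement $D_{k+1}(1/z)/D_k(z)$. The same orthogonality gives $\partial_iR=P_k(\lambda_i)^2/\lambda_i$, and $R=\cL(P_kq/z)$ for the polynomial $q$ attaining $\rho_k$. Thus
\[
\max_i|P_k(\lambda_i)|^2\lesssim R\lesssim\max_i|P_k(\lambda_i)|\,\max_i|q(\lambda_i)| .
\]
Applying $\Pi_i$ to $q(A)b$ shows $q(\lambda_i)\lesssim\rho_k$. Hence $P_k(\lambda_i)\lesssim\rho_k$ for all $i$, and $c_k^2=\cL(P_k^2)\lesssim\rho_k^2$.
\end{proof}

\subsection{Control of the Stabilizing Polynomial}
\begin{proof}[Proof of Theorem \ref{smooth}]
For $1\le k<d$ let $z_k(i)=|Q_{k-1}(\lambda_i)\phi_k(\lambda_i)|$, and let $Z_i=\max_kz_k(i)$. We have
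\begin{equation}\label{expand}
s_k=c_k\sum_iQ_{k-1}(\lambda_i)\phi_k(\lambda_i)\,\Pi_ib .
\end{equation}
Fix $i$. Since $|1-\omega\lambda_i|^2=1-\omega|\lambda_i|^2(2\nu_i-\omega)$, step $j$ can increase $|Q(\lambda_i)|$ only if $\omega_j>2\nu_i$. Call such a step {\it long}.

Suppose step $j$ is long. Split $y=As_j$ as $y'+y''$, where $y'$ collects the components with $\nu_l\le\frac76\nu_i$. Both parts are real, since conjugate eigenvalues have the same $\nu_l$. Let $B=A^{-1}-\frac74\nu_iI$, so $\|B\|\le3$. Definition \ref{mild} gives $y'^TBy'\le0$. As $\omega_j=y^TA^{-1}y/\|y\|^2$,
\[
\tfrac14\nu_i\|y\|^2<y^TBy\le3\|y''\|\,(2\|y\|+\|y''\|).
\]
Hence $\|y\|\lesssim\|y''\|$. By (\ref{expand}) and $\|\Pi_iy\|\le\chi\|y\|$, this implies
\begin{equation}\label{long}
z_j(i)\lesssim\max\{Z_l:\nu_l>\tfrac76\nu_i\}.
\end{equation}

Now take any $1\le k<d$. If no step before $k$ is long, then $z_k(i)\le|\phi_k(\lambda_i)|\lesssim1$. Otherwise let $j<k$ be the last long step. Then $|Q_{k-1}(\lambda_i)|\le(1+\kappa)|Q_{j-1}(\lambda_i)|$, and Proposition \ref{mono}(2) gives $z_k(i)\lesssim z_j(i)$. Together with (\ref{long}), we get an absolute constant $C_1$ such that
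\[
Z_i\le\Gamma^{C_1}\max\big(\{1\}\cup\{Z_l:\nu_l>\tfrac76\nu_i\}\big).
\]
All $\nu_l$ lie in $[\kappa^{-2},1]$, so this recursion has depth at most $1+\log_{7/6}\kappa^2$. Therefore $Z_i\le\Gamma^{O(\ln(2\kappa))}$ for every $i$. The theorem follows from (\ref{rs}), (\ref{expand}) and Proposition \ref{mono}(3).
\end{proof}

\begin{cor}\label{goe}
Let $A_0$ be symmetric with spectrum in $[2,\kappa-1]$, let $\|b_0\|\le1$, let $\varepsilon,\eta\in(0,1)$, and let $0<\sigma\le\eta/(2n)$. Put $A=A_0+\sigma(G+G^T)$ and $b=b_0+\sigma g$, where all entries of $G$ and $g$ are independent standard Gaussians. With probability at least $1-3\eta$, BiCGSTAB with $\tilde r=b$ has $\|r_k\|\le\varepsilon\|b\|$ for every
\[
k\ge C'\sqrt\kappa\,\Big(\ln\frac1\varepsilon+\ln\kappa\,\ln\frac{n\kappa}\sigma\Big),
\]
where $C'$ is an absolute constant.
\end{cor}
\begin{proof}
Since the mean of $\|G\|$ is at most $n$, the spectrum of $A$ lies in $[1,\kappa]$ with probability at least $1-\eta$. The Minami estimate of Aizenman et al.\ \cite{APSSS} implies that, for any symmetric $A_0$ and any interval $I$, the probability that $I$ contains two eigenvalues of $A$ is $O(n^2|I|^2/\sigma^2)$. Cover $[1,\kappa]$ by $O(\kappa/t)$ overlapping intervals of length $2t$. Then two eigenvalues in $[1,\kappa]$ are within $t$ of each other with probability $O(n^2\kappa t/\sigma^2)$. Thus $1/\Delta=O(n^2\kappa/(\sigma^2\eta))$ outside a further event of probability $\eta$. Now apply Theorem \ref{smooth}(ii), with $\chi=1$ and the Chebyshev bound $\rho_k\le2e^{-2k/\sqrt\kappa}\|b\|$.
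\end{proof}

\begin{remark}
The matrix of Subsection \ref{sub32} has $\chi=1$ and $1/\Delta=O(n^2)$. So for this matrix, noise of inverse polynomial size in $b$ alone reduces the number of iterations from $\Omega(\kappa^\alpha)$ to $\sqrt\kappa$ times logarithmic factors, with high probability. In particular, Theorem \ref{smooth} is false without the perturbation of $b$.
\end{remark}

\section*{Concluding Remarks}
On SPD systems, BiCGSTAB with its usual shadow vector always reaches a given tolerance in a number of iterations bounded independently of the dimension. The worst-case exponent of $\kappa$ is exactly $1$, while after a small random perturbation it is at most $1/2$. This gives the comparison in \cite{KLZ} a theoretical counterpart for SPD systems: a single geometric step, repeated, matches the worst-case exponent of BiCGSTAB, but the systems responsible for this are fragile.

Three questions remain open. First, Theorem \ref{smooth} needs Definition \ref{mild}, and we do not know whether a similar bound holds for all matrices with positive definite symmetric part. Second, we have not analyzed rounding errors, which may act like the perturbation in Section \ref{sec4}. Third, our proofs use stabilizing factors of degree one, so they do not cover BiCGSTAB($\ell$) with $\ell\ge2$, the variant run in \cite{KLZ}.

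\end{document}
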